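# Exact convergence regimes of an iterative method for equilibrium and fixed point problems with slowly varying parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the proximal parameters $r_n$ for which the method of Bnouhachem, Al-Homidan and Ansari converges for every monotone equilibrium problem and every nonexpansive mapping that have a common solution. We discard their assumption $\liminf r_n>0$ and keep weakened forms of their other assumptions, including bounded variation of $r_n$. For locally comparable step sizes $\alpha_n$, such as $\alpha_n=(n+1)^{-a}$ with $0<a\le1$, there are exactly two convergence regimes in Hilbert space. In the first, $r_n^2/\alpha_n\to\infty$ off a negligible set of indices, and the limit is a common solution. In the second, weighted local averages of $r_n/\alpha_n$ have a finite limit, and the iterates tend to the solution of a regularized equilibrium problem over the fixed point set. Convergence is strong in both regimes. Outside them, even weak convergence fails for some problem. In finite dimensions we obtain a strictly weaker exact criterion, which does not require comparable step sizes.

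**MSC:** Primary 47J25; 47H09; secondary 47H05; 49J40

**Keywords:** equilibrium problems; fixed point problems; vanishing proximal parameters; necessary and sufficient conditions; projection method

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection. Given a bifunction $F_1:C\times C\to\mathbb R$, the equilibrium problem asks for $x\in C$ with

$$F_1(x,y)\ge0,\quad\forall y\in C.\tag{1.1}$$

We write $EP(F_1)$ for its solution set. Convex minimization problems, saddle point problems and variational inequalities all have this form [1, 2]. For a nonexpansive mapping $T:C\to C$ with fixed point set $\operatorname{Fix}(T)$, put

$$\Omega=\operatorname{Fix}(T)\cap EP(F_1).$$

In 2007, Takahashi and Takahashi [3] approximated a point of $\Omega$ by

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)TT_{r_n}x_n,$$

where $f$ is a contraction and $T_r$ is the resolvent of $F_1$. Two-step schemes with a second nonexpansive mapping $S$ were studied in [4, 5] for hierarchical fixed point problems. In 2014, Bnouhachem, Al-Homidan and Ansari [6] combined these constructions:

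$$\begin{cases}u_n=T_{r_n}x_n,\\ y_n=\beta_nSx_n+(1-\beta_n)u_n,\\ x_{n+1}=P_C\big[\alpha_n\rho Ux_n+\gamma_nx_n+((1-\gamma_n)I-\alpha_n\mu F)Ty_n\big].\end{cases}\tag{1.2}$$

Here $U$ and $F$ are Lipschitzian and $F$ is strongly monotone. They assume that $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\gamma_n\to0$ and $\beta_n/\alpha_n\to0$, that all four sequences have bounded variation, and that $\liminf r_n>0$. For suitable $\mu$ and $\rho$, they prove strong convergence to the solution of the variational inequality for $\mu F-\rho U$ on $\Omega$ [6, Theorem 3.1].

Weaker conditions are known for related schemes. Wang and Cui [7] need no variation conditions for the contraction-proximal point algorithm, but they keep $\liminf r_n>0$. Colao and Foglia [8] allow vanishing gradient steps in Halpern's method for smooth convex minimization. The closest result is [9, Theorem 3.1]. It proves convergence of a viscosity scheme with vanishing $r_n$ under a smallness condition on $\alpha_n/r_n^2$ that tolerates exceptional indices, so the square-root scale is not new here. That theorem requires $T$ to be strongly quasi-nonexpansive, which excludes rotations, for example.

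In this paper we classify the sequences $\{r_n\}$ of small variation for which (1.2) always converges, whatever the limit may be. Under conditions (a)–(d) of Section 3, which are weaker than the corresponding ones in [6], we prove the following.

- For every nonexpansive $T$ with $\Omega\neq\emptyset$, the iterates converge strongly to a point of $\Omega$ if $r_n^2/\alpha_n\to\infty$ off a negligible set of indices. This needs no variation condition on $\beta_n$, $\gamma_n$ or $r_n$.
- If $\{r_n\}$ has small variation, there is a second regime of strong convergence, in which $r_n$ is on average of order $\alpha_n$ or smaller. Here $\Omega$ may be empty.
- If $\{r_n\}$ has small variation and the $\alpha_n$ are locally comparable, these are the only two regimes in Hilbert space. Every other such sequence $\{r_n\}$ fails on some problem with $\Omega\ne\emptyset$.
- For $\{r_n\}$ of small variation, the exact criterion in finite dimensions is strictly weaker and needs no comparability.

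For instance, take $\alpha_n=1/(n+1)$, $\beta_n=\gamma_n=0$ and $r_n=\alpha_n^p$, and suppose $\Omega\neq\emptyset$. The method always converges for $0\le p<\frac12$ and again for $p\ge1$. For each $p\in[\frac12,1)$ it can diverge in the plane. To our knowledge, this classification is new.

The convergence proofs adapt Baillon's ergodic argument [10] and Opial's uniqueness argument [11] to averages over blocks of indices. The limit in the second regime is of the kind produced by hybrid steepest descent [12]. Our infinite-dimensional counterexample uses Kirszbraun extension, as Genel and Lindenstrauss [13] did, and the Gaussian kernel, which Bauschke and Tung [14] used to construct counterexamples to strong convergence. We use this kernel to turn a problem without a common solution into one that has a common solution.

## 2 Preliminaries

**Assumption 2.1** [1] The bifunction $F_1$ has the following properties.

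- (A1) $F_1(x,x)=0$ for all $x\in C$.
- (A2) $F_1(x,y)+F_1(y,x)\le0$ for all $x,y\in C$.
- (A3) $\limsup_{t\downarrow0}F_1(tz+(1-t)x,y)\le F_1(x,y)$ for all $x,y,z\in C$.
- (A4) Each function $F_1(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** [1, 2] *For $r>0$ and $x\in H$ there is exactly one $u=T_rx\in C$ such that*

$$F_1(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in C.$$

*The mapping $T_r$ is firmly nonexpansive, and $\operatorname{Fix}(T_r)=EP(F_1)$ is closed and convex. If $w\in C$ and $F_1(y,w)\le0$ for all $y\in C$, then $w\in EP(F_1)$.*

For $u=T_rx$ and $p\in C$, condition (A2) gives

$$rF_1(p,u)\le\langle x-u,u-p\rangle,\tag{2.1}$$

or equivalently

$$\|u-p\|^2\le\|x-p\|^2-\|x-u\|^2-2rF_1(p,u).\tag{2.2}$$

Since $F_1(p,\cdot)$ has a continuous affine minorant, there is $L_p\ge0$ with

$$F_1(p,y)\ge-L_p(1+\|y-p\|),\quad\forall y\in C.\tag{2.3}$$

We take $L_p=0$ when $p\in EP(F_1)$.

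**Definition 2.1** Let $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For $0<t\le1$, the *window* $W_n(t)=\{n,\dots,n'\}$ is the shortest interval starting at $n$ with $\sum_{k=n}^{n'}\alpha_k\ge t$. Put $W_n=W_n(1)$. A nonnegative sequence $\{e_n\}$

- has *density* $s\in[0,\infty]$ if $\sum_{k\in W_n(t)}e_k\to st$ for every $t\in(0,1]$;
- is *negligible* if it has density $0$;
- is *moderate* if $\sup_n\sum_{k\in W_n}e_k<\infty$.

Summable sequences are negligible, and $e_n/\alpha_n\to s$ implies density $s$. Note also that $|W_n(t)|\to\infty$.

**Lemma 2.2** *Let $\{e_n\}$ have finite density $s$. Then $e_n\to0$ and*

$$\max_{l\in W_n}\Big|\sum_{k=n}^l(e_k-s\alpha_k)\Big|\to0.$$

*If $\Delta_n\ge0$ and $\{\Delta_n^2\}$ is moderate, then $\{e_n\Delta_n\}$ is negligible.*

*Proof* We have $\limsup e_n\le st$ for every $t$. Fix $N$ and put $W_n(0)=\emptyset$. Each interval $\{n,\dots,l\}\subset W_n$ lies between $W_n(i/N)$ and $W_n((i+1)/N)$ for some $i<N$, so the maximum has upper limit at most $s/N$. Finally, $\{e_n^2\}$ is negligible, and the last claim follows from the Cauchy–Schwarz inequality. □

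**Lemma 2.3** *If $T:C\to C$ is nonexpansive, $Y\subset C$ is compact and $T(Y)=Y$, then $T$ maps $\overline{\operatorname{conv}}\,Y$ into itself.*

*Proof* A nonexpansive mapping of a compact metric space onto itself is an isometry [15, Section 1.6]. For a convex combination $y=\sum t_iy_i$ of points of $Y$, we therefore have

$$\begin{aligned}\Big\|Ty-\sum_it_iTy_i\Big\|^2&=\sum_it_i\|Ty-Ty_i\|^2-\tfrac12\sum_{i,j}t_it_j\|Ty_i-Ty_j\|^2\\&\le\sum_it_i\|y-y_i\|^2-\tfrac12\sum_{i,j}t_it_j\|y_i-y_j\|^2=0.\end{aligned}$$

Continuity of $T$ completes the proof. □

**Lemma 2.4** *Let $A_0\subset H\times H$ be nonempty and monotone, with bounded range. There are a maximal monotone $A\supset A_0$ and a bifunction $F_1$ on $H\times H$ satisfying (A1)–(A4) such that $T_r=(I+rA)^{-1}$ and $EP(F_1)=A^{-1}0$.*

*Proof* Every monotone operator has a maximal monotone extension whose domain lies in the closed convex hull of the original domain, and a maximal monotone operator with bounded domain is surjective [16, Chapter II]. Applied to $A_0^{-1}$, these facts give a maximal monotone $A\supset A_0$ with bounded range and domain $H$. Put

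$$F_1(x,y)=\max_{a\in Ax}\langle a,y-x\rangle.$$

Conditions (A1), (A2) and (A4) are immediate. Condition (A3) holds because the range of $A$ is bounded and its graph is sequentially strong–weak closed. If $(x-u)/r\in Au$, then $u$ satisfies the inequality that defines $T_rx$. Hence $T_r=(I+rA)^{-1}$, and $EP(F_1)=\operatorname{Fix}(T_r)=A^{-1}0$. □

## 3 The iterative method and its convergence regimes

The *data* of the problem are:

- the space $H$, the set $C$ and a starting point $x_1\in C$;
- a bifunction $F_1$ satisfying (A1)–(A4);
- nonexpansive mappings $S,T:C\to C$ with $\operatorname{Fix}(T)\ne\emptyset$;
- a $\kappa$-Lipschitzian, $\eta$-strongly monotone $F:C\to H$ and a $\tau$-Lipschitzian $U:C\to H$;
- numbers $\mu>0$ and $\rho\ge0$ with $\sigma:=\mu\eta-\rho\tau>0$.

We call the data *consistent* if $\Omega\ne\emptyset$.

**Algorithm 3.1** Generate $\{x_n\}$ by (1.2), where $\alpha_n\in(0,1)$, $\beta_n,\gamma_n\in[0,1)$ and $r_n\in(0,1]$. Put $\lambda_n=1-\gamma_n$. The following conditions are assumed in the rest of the paper:

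- (a) $\lambda_*:=\inf_n\lambda_n>0$;
- (b) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (c) $\{|\lambda_n\beta_n-b\alpha_n|\}$ is negligible for some $b\in[0,\infty)$;
- (d) $\{|\alpha_{n+1}-\alpha_n|\}$ is negligible.

Two further conditions, small variation and local comparability, are used only where stated:

- (e) $\{|r_{n+1}-r_n|\}$ is negligible;
- (f) there is $\Lambda$ such that $\alpha_k\le\Lambda\alpha_l$ for all $n$ and all $k,l\in W_n$.

Condition (f) holds if $\{1/\alpha_{n+1}-1/\alpha_n\}$ is bounded, because then $|\log(\alpha_{n+1}/\alpha_n)|=O(\alpha_n)$. This covers $\alpha_n=(n+1)^{-a}$ for $0<a\le1$.

The regimes are described by three conditions:

- (R1) $\{\lambda_nr_n\}$ has a finite density $s$;
- (R2) $\sum\{\alpha_k:k\in W_n,\ r_k^2\le K\alpha_k\}\to0$ for every $K>0$;
- (R3) $\{r_n^2\}$ has density $\infty$.

Condition (R2) implies (R3), and (R1) excludes (R3).

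The mapping $G=\mu F-\rho U+b(I-S)$ is Lipschitzian and $\sigma$-strongly monotone. A term $b(I-S)$ of this kind also arises for the schemes in [4, 5]. For $0\le s<\infty$, define $z_s\in\operatorname{Fix}(T)$ by

$$sF_1(z_s,y)+\langle Gz_s,y-z_s\rangle\ge0,\quad\forall y\in\operatorname{Fix}(T).\tag{3.1}$$

For consistent data, define $z_\infty\in\Omega$ by

$$\langle Gz_\infty,y-z_\infty\rangle\ge0,\quad\forall y\in\Omega.\tag{3.2}$$

These points exist and are unique. Indeed, $I-\varepsilon G$ is a contraction for small $\varepsilon>0$. The solutions of (3.1) are the fixed points of its composition with the resolvent of $\varepsilon sF_1$ on $\operatorname{Fix}(T)$, and those of (3.2) are the fixed points of its composition with $P_\Omega$.

**Remark 3.1** The hypotheses of [6, Theorem 3.1] imply $\sigma>0$, conditions (a)–(e) with $b=0$, and (R2). That theorem is therefore a special case of Theorem 3.1(i) below. All our counterexamples have $C=H$, $S=F=I$, $\mu=\rho=1$ and constant $U$, choices that are also allowed in [6].

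We use the notation

$$Q_n=\gamma_nI+\lambda_nTT_{r_n},\qquad\epsilon_n=\alpha_n+\lambda_n\beta_n,\qquad\Delta_n=\|x_n-u_n\|+\gamma_n\|x_n-Tu_n\|+\epsilon_n.$$

Each $Q_n$ is a nonexpansive self-mapping of $C$, and $\{\epsilon_n\}$ has density $1+b$. We call $p\in\operatorname{Fix}(T)$ a *reference point* if $p\in\Omega$ or if (R1) holds. In both cases $\epsilon_n^p:=\epsilon_n+L_p\lambda_nr_n$ has finite density. The letter $M$ denotes constants that do not depend on the iteration index or on $t$.

**Lemma 3.1** *Let $p$ be a reference point. Then $\{x_n\}$, $\{u_n\}$ and $\{y_n\}$ are bounded, $\{\Delta_n^2\}$ is moderate, and*

$$\|x_{n+1}-Q_nx_n\|\le M\epsilon_n,\tag{3.3}$$

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+M\epsilon_n^p,\tag{3.4}$$

$$\|x_{n+1}-Tx_n\|+\|x_{n+1}-Ty_n\|+\gamma_n\|x_{n+1}-x_n\|\le M\Delta_n.\tag{3.5}$$

*Proof* Let $a_n=\max\{1,\|x_n-p\|\}$. If $\|u_n-p\|\ge a_n$, then (2.2) and (2.3) give $\|u_n-p\|^2\le(a_n+4L_pr_n)\|u_n-p\|$. So in all cases

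$$\|u_n-p\|\le a_n+4L_pr_n,\qquad\|y_n-p\|\le a_n+4L_pr_n+\beta_n\|Sp-p\|.$$

For large $n$, the Lipschitz constant of $\lambda_nI-\alpha_n\mu F$ is at most

$$(\lambda_n^2-2\lambda_n\alpha_n\mu\eta+\alpha_n^2\mu^2\kappa^2)^{1/2}\le\lambda_n-\alpha_n(\mu\eta-\sigma/2).$$

Consequently,

$$\|x_{n+1}-p\|\le(\gamma_n+\alpha_n\rho\tau)\|x_n-p\|+\big(\lambda_n-\alpha_n(\mu\eta-\sigma/2)\big)\|y_n-p\|+\alpha_n\|\mu Fp-\rho Up\|,$$

and so $a_{n+1}\le(1-\sigma\alpha_n/2)a_n+M\epsilon_n^p$. On $W_n=\{n,\dots,n'\}$ this yields $a_k\le a_n+M$ and $a_{n'+1}\le e^{-\sigma/2}a_n+M$. Using consecutive windows, we see that the three sequences are bounded.

Now (3.3) follows from $Q_nx_n\in C$ and $\|y_n-u_n\|\le M\beta_n$. It implies (3.5), because $Q_nx_n-Tu_n=\gamma_n(x_n-Tu_n)$ and $Q_nx_n-x_n=\lambda_n(Tu_n-x_n)$. By (2.2),

$$\|Q_nx_n-p\|^2\le\|x_n-p\|^2-D_n-2\lambda_nr_nF_1(p,u_n),$$

where $D_n=\lambda_n\|x_n-u_n\|^2+\gamma_n\lambda_n\|x_n-Tu_n\|^2$. Together with (2.3) and (3.3), this gives

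$$\|x_{n+1}-p\|^2+D_n\le\|x_n-p\|^2+M\epsilon_n^p.$$

This proves (3.4). Summation over $W_n$ shows that $\{D_n\}$ is moderate, and hence so is $\{\Delta_n^2\}$. □

For fixed $t\in(0,1]$, put

$$\bar x_n=\sum_{k\in W_n(t)}\alpha_kx_k\Big/\sum_{k\in W_n(t)}\alpha_k.$$

**Lemma 3.2** *Suppose that a reference point exists and that $\bar x_{n_j}\rightharpoonup w$.*

(i) *We have $w\in\operatorname{Fix}(T)$.*

(ii) *If (e) holds and (R1) holds with $s>0$, then the averages of $u_k$ over $W_{n_j}(t)$ with weights $\lambda_kr_k$ also converge weakly to $w$.*

*Proof* Let $e_k=\alpha_k$ in case (i) and $e_k=\lambda_kr_k$ in case (ii). If $\varphi:H\to\mathbb R$ is Lipschitzian on bounded sets, then

$$\sum_{k\in W_n(t)}e_k\big(\varphi(x_{k+1})-\varphi(x_k)\big)\to0.\tag{3.6}$$

For $e_k=\alpha_k$, this follows from summation by parts, (b) and (d). For $e_k=r_k-\gamma_kr_k$, the same argument with (e) handles the weights $r_k$. The remaining terms are $O(r_k\Delta_k)$ by (3.5), and are negligible by Lemma 2.2.

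Let $w'\in C$ be a weak cluster point of the averages of $x_k$ over $W_{n_j}(t)$ with weights $e_k$. By (3.5),

$$\|x_{k+1}-Tw'\|^2\le\|x_k-w'\|^2+M\Delta_k.$$

Lemma 2.2 and (3.6) then give

$$\sum_{k\in W_n(t)}e_k\big(\|x_k-Tw'\|^2-\|x_k-w'\|^2\big)\le o(1).$$

The expression in parentheses equals $\|w'-Tw'\|^2+2\langle x_k-w',w'-Tw'\rangle$. Passing to the limit along the subsequence that defines $w'$, we obtain $Tw'=w'$. In particular, (i) holds.

In case (ii), both $w$ and $w'$ are reference points. By (3.4) and boundedness, the total variations of $\|x_k-w\|^2$ and $\|x_k-w'\|^2$ over $W_n$ are bounded uniformly in $n$. The same is then true of $\langle x_k,w-w'\rangle$. Summation by parts and Lemma 2.2 yield

$$\sum_{k\in W_n(t)}(\lambda_kr_k-s\alpha_k)\langle x_k,w-w'\rangle\to0.$$

Along the subsequence that defines $w'$, this sum tends to $-st\|w-w'\|^2$. Hence $w'=w$. We may replace $x_k$ by $u_k$ in the averages because $\{e_k\Delta_k\}$ is negligible. □

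**Lemma 3.3** *Let $z$ be a reference point such that, for every $t\in(0,1]$,*

$$\liminf_{n\to\infty}\sum_{k\in W_n(t)}\big[\alpha_k\langle Gz,x_k-z\rangle+\lambda_kr_kF_1(z,u_k)\big]\ge0.\tag{3.7}$$

*Then $x_n\to z$. In particular, $x_n\to z_\infty$ if the data are consistent and, for every $t$, all weak cluster points of $\{\bar x_n\}$ lie in $EP(F_1)$.*

*Proof* Put $a_k=\|x_k-z\|^2$. The variational characterization of $P_C$ and convexity of the squared norm give

$$a_{k+1}\le\gamma_ka_k+\lambda_k\|y_k-z\|^2-2\alpha_k\langle\mu FTy_k-\rho Ux_k,x_{k+1}-z\rangle.$$

By (3.5), the last inner product is at least

$$\mu\eta a_{k+1}-\tfrac{\rho\tau}2(a_k+a_{k+1})+\langle\mu Fz-\rho Uz,x_{k+1}-z\rangle-M\Delta_k.$$

By (2.2) and the monotonicity of $I-S$,

$$\begin{aligned}\|y_k-z\|^2&\le\|u_k-z\|^2-2\beta_k\langle x_k-Sx_k,x_k-z\rangle+M\beta_k\Delta_k\\&\le a_k-2r_kF_1(z,u_k)-2\beta_k\langle z-Sz,x_k-z\rangle+M\beta_k\Delta_k.\end{aligned}$$

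Sum these estimates over $W_n(t)=\{n,\dots,n'\}$. The error terms are negligible by Lemma 2.2. By (3.6) we may replace $x_{k+1}$ by $x_k$ in the terms weighted by $\alpha_k$, and by (c) we may replace $\lambda_k\beta_k$ by $b\alpha_k$. Using (3.7), we obtain

$$a_{n'+1}\le a_n-2\sigma\sum_{k\in W_n(t)}\alpha_ka_k+o(1).$$

By (3.4), uniformly in $k\in W_n(t)$,

$$a_{n'+1}-Mt-o(1)\le a_k\le a_n+Mt+o(1).$$

Therefore $(1+2\sigma t)a_{n'+1}\le a_n+2\sigma Mt^2+o(1)$. Along the starting indices of consecutive windows, the upper limit of $a_n$ is thus at most $Mt$. Along all indices it is at most $2Mt$. Letting $t\to0$ gives $x_n\to z$.

In the special case, the weak cluster points lie in $\Omega$ by Lemma 3.2(i). Then (3.7) follows from (3.2) and $F_1(z_\infty,u_k)\ge0$. □

**Theorem 3.1** *Assume (a)–(d).*

(i) *If the data are consistent and (R2) holds, then $x_n\to z_\infty$ strongly.*

(ii) *If the data are consistent, (e) and (R3) hold, and $\{x_n\}$ is relatively compact, then $x_n\to z_\infty$ strongly. Relative compactness is automatic when $\dim H<\infty$.*

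(iii) *If (e) and (R1) hold, then $x_n\to z_s$ strongly, whether or not the data are consistent.*

*Proof* (i) Choose $K_n\to\infty$ so slowly that the sum in (R2) still tends to zero with $K=K_n$. Fix $t$ and let $J_n=\{k\in W_n(t):r_k^2>K_n\alpha_k\}$. By Lemma 3.1,

$$\sum_{k\in J_n}\alpha_k\frac{\|x_k-u_k\|^2}{r_k^2}\le\frac1{K_n}\sum_{k\in W_n}\Delta_k^2\to0.$$

Let $\bar u_n$ be the average of $u_k$ over $J_n$ with weights $\alpha_k$. The omitted indices have total weight $o(1)$ and $\{\alpha_k\Delta_k\}$ is negligible, so $\bar u_n-\bar x_n\to0$. For each $y\in C$, convexity, (2.1) and the Cauchy–Schwarz inequality give $\limsup F_1(y,\bar u_n)\le0$. By weak lower semicontinuity and Lemma 2.1, every weak cluster point of $\{\bar x_n\}$ lies in $EP(F_1)$. Now apply Lemma 3.3.

(ii) Since $EP(F_1)$ is closed and convex, Lemma 3.3 reduces the claim to $\operatorname{dist}(x_n,EP(F_1))\to0$. Suppose instead that $\operatorname{dist}(x_{l_j},EP(F_1))\ge\delta>0$ with $l_j\to\infty$. Fix $t$ and divide the indices into consecutive windows $W_n(t)$. Let $I_j$ be the window two places before the one containing $l_j$.

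For fixed $N$, put $\omega_k=\min_{0\le i\le N}r_{k+i}^2$. Since

$$\omega_k\ge r_k^2-2\sum_{i=0}^{N-1}|r_{k+i+1}-r_{k+i}|,$$

conditions (e) and (R3) imply $\sum_{k\in I_j}\omega_k\to\infty$. On the other hand, Lemma 3.1 gives

$$\sum_{k\in I_j}\omega_k\sum_{i=0}^N\frac{\Delta_{k+i}^2}{r_{k+i}^2}=O(1).$$

Hence the minimum over $k\in I_j$ of the inner sum tends to zero. A diagonal argument gives $k_j\in I_j$ with $\Delta_{k_j+i}/r_{k_j+i}\to0$ for every $i\ge0$. Pass to a subsequence with $x_{k_j}\to y$. By (3.5), both $x_{k_j+i}$ and $u_{k_j+i}$ tend to $T^iy$. By (2.1) and Lemma 2.1, $T^iy\in EP(F_1)$.

The orbit $\{T^iy\}$ lies in the compact closure of $\{x_n\}$. Its set $Y$ of cluster points is therefore a nonempty compact subset of $EP(F_1)$, with $T(Y)=Y$ and $\operatorname{dist}(T^iy,Y)\to0$. Let $D=\overline{\operatorname{conv}}\,Y\subset EP(F_1)$. Lemma 2.3 shows that $Q_k(D)\subset D$ for all $k$, so (3.3) gives

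$$\operatorname{dist}(x_{k+1},D)\le\operatorname{dist}(x_k,D)+M\epsilon_k.$$

Since $l_j-k_j\to\infty$, we may sum from $k_j+i$ to $l_j-1$, a range that meets at most three windows. Letting $j\to\infty$ and then $i\to\infty$, we find $\delta\le3M(1+b)t$. This is false for small $t$.

(iii) We check (3.7) for $z=z_s$. Take a subsequence that realizes the lower limit and along which $\bar x_n\rightharpoonup w$. Then $w\in\operatorname{Fix}(T)$. Along this subsequence,

$$\liminf\sum_{k\in W_n(t)}\lambda_kr_kF_1(z_s,u_k)\ge stF_1(z_s,w).$$

For $s=0$ this follows from (2.3). For $s>0$ it follows from (A4) and Lemma 3.2(ii). Thus the lower limit in (3.7) is at least $t[\langle Gz_s,w-z_s\rangle+sF_1(z_s,w)]$, which is nonnegative by (3.1). □

We next show that there are no other regimes, beginning with finite dimensions.

**Theorem 3.2** *Assume (a)–(e). The sequence $\{x_n\}$ converges for all consistent finite-dimensional data if and only if (R1) or (R3) holds. If both fail, it diverges for some consistent data in $\mathbb R^2$ with firmly nonexpansive $T$. It converges to a point of $\Omega$ for all consistent finite-dimensional data if and only if (R3) holds.*

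*Proof* Sufficiency is contained in Theorem 3.1. Suppose that (R3) fails and that $\{x_n\}$ converges for all consistent planar data with firmly nonexpansive $T$. We prove (R1).

Take $C=H=\mathbb R^2$, $S=F=I$, $\mu=\rho=1$, $U\equiv(1,0)$ and $x_1=0$. Write $x_k=(\xi_k,\zeta_k)$. Let $\mathcal X$ be the set of nondecreasing 1-Lipschitz functions $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$. It is a compact metric space under locally uniform convergence. For $\phi\in\mathcal X$, put

$$T(\xi,\zeta)=(\xi,\phi(\zeta)),\qquad F_1\big((\xi,\zeta),(\xi',\zeta')\big)=\xi\zeta'-\zeta\xi'.$$

Then $T$ is firmly nonexpansive, $\Omega=\{0\}$, and

$$u_k-x_k=\frac{r_k}{1+r_k^2}(\zeta_k-r_k\xi_k,\,-\xi_k-r_k\zeta_k).$$

With $c_k=(\lambda_k-\alpha_k)(1-\beta_k)r_k/(1+r_k^2)$, we have

$$\xi_{k+1}-\xi_k=\alpha_k(1-\xi_k)+c_k(\zeta_k-r_k\xi_k).\tag{3.8}$$

Denote the limit of $\{x_k\}$ by $\ell(\phi)=(\xi,\zeta)$.

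*Step 1: $\{r_n^2\}$ is moderate.* Suppose not, and take $\phi=0$, so that $\zeta_k=0$. The sequence $\|x_k-u_k\|^2\ge r_k^2\|x_k\|^2/2$ is moderate by Lemma 3.1. Hence $\xi_k\to0$. Summing (3.8) gives $\sum_{k\in W_n(t)}c_kr_k\xi_k\to t$. As $|c_k|\le r_k$, this forces (R3), a contradiction.

Thus $\sum_{k\in W_n}r_k^2\le K$ for some $K$. It follows that $\min_{k\in W_n}r_k\to0$, and (e) gives $r_n\to0$. In particular, $c_k=(1+o(1))\lambda_kr_k$.

*Step 2: $\{r_n\}$ is moderate.* Suppose that $\sum_{k\in W_{n_j}}r_k\to\infty$. By (3.8), $\sum_{k\in W_{n_j}}c_k\zeta_k$ is bounded. Hence $\zeta=0$ for every $\phi$, and the second coordinate of $y_k$ tends to zero.

If $\phi$ is the identity near $0$, then for large $k$

$$\zeta_{k+1}-\zeta_k=-\alpha_k\zeta_k-c_k(\xi_k+r_k\zeta_k).$$

Summation over $W_{n_j}$ gives $\xi=0$, so $\ell(\phi)=0$.

If $\phi$ vanishes near $0$, then $\zeta_{k+1}=\gamma_k\zeta_k$ for large $k$, so $\sum|\zeta_k|<\infty$. Summing (3.8) over $W_n$ gives $|1-\xi|\le K|\xi|$. Hence $\|\ell(\phi)\|\ge1/(1+K)$.

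Both classes of functions are dense in $\mathcal X$, as one sees by changing $\phi'$ on a short interval around $0$. So $\ell$ is nowhere continuous. But each $x_k$ depends continuously on $\phi$. By Baire's theorem, a pointwise limit of continuous mappings from a complete metric space to $\mathbb R^2$ has a point of continuity. This is a contradiction.

*Step 3.* Now take $T=I$ and $F_1(x,y)=\langle x,y-x\rangle$. Again $\Omega=\{0\}$, and

$$\xi_{k+1}-\xi_k=\alpha_k(1-\xi_k)-(1+o(1))\lambda_kr_k\xi_k.$$

If $\xi_k\to\xi$, Step 2 gives $\xi\sum_{k\in W_n(t)}\lambda_kr_k\to t(1-\xi)$ for every $t$. Therefore $\xi\ne0$, and (R1) holds with $s=(1-\xi)/\xi$.

Finally, under (R1) the limit for the data of Step 3 is $z_s=(1/(1+s),0)\notin\Omega$. This proves the last assertion. □

In infinite dimensions (R3) is not sufficient. The next construction produces a trajectory that moves far away, dissipating little, when $r_n$ is large, and returns when $r_n$ is small.

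**Proposition 3.1** *Assume (a)–(f). If (R2) fails, there are consistent data in a separable Hilbert space for which $\{x_n\}$ does not converge strongly to $z_\infty$.*

*Proof* *Step 1: choice of windows.* There are $K,\delta>0$ and an infinite set $\mathcal N$ such that

$$\sum_{k\in E_n}\alpha_k\ge\delta\quad(n\in\mathcal N),\qquad\text{where }E_n=\{k\in W_n:r_k^2\le K\alpha_k\}.$$

Put

$$\theta(n)=4\Big(K\max_{k\in W_n}\alpha_k\Big)^{1/2},\qquad V(n)=\max_{k\in W_n}r_k+\sum_{k\in W_n}|r_{k+1}-r_k|.$$

Then $r_k\le\theta(n)/4$ on $E_n$, and $\theta(n)\to0$. By (e), $V(n)\to0$ along $\mathcal N$. By (f), $|W_n|\theta(n)^2\le32K\Lambda$.

Let $\theta_0=1$. For $j=1,2,\dots$, choose first $m_j>0$ and then $n_j\in\mathcal N$, with $\{n_j\}$ increasing, so that

$$m_j\le\frac{2^{-j}}{\max\{1,|W_{n_1}|,\dots,|W_{n_{j-1}}|\}},\qquad V(n_j)\le\min\Big\{\frac{m_j^2}j,\theta_0,\dots,\theta_{j-1}\Big\},\tag{3.9}$$

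and set $\theta_j=\theta(n_j)$. Choose $m_0>0$ so that $m=(m_i)_{i\ge0}$ is a unit vector of $\ell^2$. On $\ell^2$ define

$$g(\psi)=\big((\psi_i-\theta_im_i)_+\big)_{i\ge0},\qquad f(\psi)=(1-\langle m,\psi\rangle)_+.$$

The mapping $g$ is nonexpansive, and $f$ is convex and 1-Lipschitz.

*Step 2: the data.* Let $Z_0,Z_1,\dots$ be independent standard normal variables, and put $Z(\psi)=\sum\psi_iZ_i$. Let $H$ be the space of square-integrable complex functions of these variables, regarded as a real Hilbert space. Define $\Gamma:\ell^2\to H$ by $\Gamma(\psi)=\exp(\mathrm iZ(\psi))$. Then $\Gamma'(\psi)v=\mathrm iZ(v)\Gamma(\psi)$ has norm $\|v\|$, and

$$\langle\Gamma(\psi),\Gamma(\chi)\rangle=e^{-\|\psi-\chi\|^2/2},\qquad\langle\Gamma'(\psi)v,\Gamma(\chi)\rangle=-\langle v,\psi-\chi\rangle e^{-\|\psi-\chi\|^2/2}.\tag{3.10}$$

Since $\mathbb EZ(v)^4=3\|v\|^4$, we also have

$$\|\Gamma(\psi+v)-\Gamma(\psi)-\Gamma'(\psi)v\|\le\|v\|^2.\tag{3.11}$$

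Expanding at $\gamma\psi+(1-\gamma)\chi$, where $0\le\gamma\le1$, we deduce

$$\|\gamma\Gamma(\psi)+(1-\gamma)\Gamma(\chi)-\Gamma(\gamma\psi+(1-\gamma)\chi)\|\le\gamma(1-\gamma)\|\psi-\chi\|^2.\tag{3.12}$$

By (3.10), $\Gamma$ is an injective nonexpansive mapping into the unit sphere, and $\Gamma(\psi)\rightharpoonup0$ as $\|\psi\|\to\infty$.

Set $T0=0$ and $T\Gamma(\psi)=\Gamma(g(\psi))$. By (3.10), $T$ is nonexpansive on $\{0\}\cup\Gamma(\ell^2)$. Extend it to $H$ by the Kirszbraun–Valentine theorem, which states that every nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$ [17].

Next let

$$A_0=\{(0,0)\}\cup\{(\Gamma(\psi),\Gamma'(\psi)v):\psi\in\ell^2,\ v\in\partial f(\psi)\}.$$

This set has bounded range. It is monotone, because $\langle\Gamma'(\psi)v,\Gamma(\psi)\rangle=0$ and

$$\langle\Gamma'(\psi)v-\Gamma'(\chi)v',\Gamma(\psi)-\Gamma(\chi)\rangle=e^{-\|\psi-\chi\|^2/2}\langle v-v',\psi-\chi\rangle.$$

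Take $A$ and $F_1$ from Lemma 2.4. Then $0\in\Omega$. Complete the data by $C=H$, $S=F=I$, $\mu=\rho=1$, any $x_1$, and $U\equiv R\,\Gamma(0)$, where

$$R>4B/\delta,\qquad B=96K\Lambda+5.$$

*Step 3: $z_\infty=0$.* Let $p\in\Omega$ and $\pi(\psi)=\langle p,\Gamma(\psi)\rangle$. From $\|\Gamma(g(\psi))-p\|\le\|\Gamma(\psi)-p\|$ we get $\pi(g(\psi))\ge\pi(\psi)$.

If $\langle m,\psi\rangle\le1$, then $-m\in\partial f(\psi)$. Monotonicity of $A$ and $0\in Ap$ give $\pi'(\psi)m\ge0$. Hence $\pi(\Pi\psi)\ge\pi(\psi)$ for all $\psi$, where $\Pi\psi=\psi+f(\psi)m$ is the projection onto the half-space $\{\langle m,\cdot\rangle\ge1\}$.

The nonexpansive mapping $g\Pi$ has no fixed point. Indeed, if $f(\psi)>0$, then $g\Pi$ strictly increases every coordinate $i$ with $\theta_i<f(\psi)$, and such coordinates exist. If $f(\psi)=0$, a fixed point would satisfy $g(\psi)=\psi$, so $\psi=0$, whereas $f(0)=1$.

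A nonexpansive self-mapping of a Hilbert space with a bounded orbit has a fixed point [18]. So the orbit of $0$ under $g\Pi$ is unbounded. Along this orbit $\pi$ is nondecreasing, and along a subsequence it tends to zero. Thus $\langle p,\Gamma(0)\rangle\le0$ for every $p\in\Omega$. Since $G0=-R\,\Gamma(0)$, we conclude that $z_\infty=0$.

*Step 4: a scalar trajectory.* Fix $j$ and write $W=W_{n_j}$, $E=E_{n_j}$, $\theta=\theta_j$, $V=V(n_j)$ and $h=m_j^2$. Starting from $q_{n_j}=0$, define for $k\in W$

$$d_k=\min\{r_k,1-q_k\},\qquad q_{k+1}=\gamma_kq_k+\lambda_k\big(q_k+h(d_k-\theta)\big)_+.$$

Then $q_k\in[0,1]$ and

$$q_{k+1}-q_k=\lambda_k\max\{h(d_k-\theta),-q_k\}.\tag{3.13}$$

In particular, $q_{k+1}-q_k\ge\lambda_kh(d_k-\theta)$ and $|q_{k+1}-q_k|\le\lambda_kh|d_k-\theta|$.

Let $\Phi(r,q)=\int_0^q\min\{r,1-a\}\,da$. Its derivative in $q$ is 1-Lipschitz, so

$$\Phi(r_k,q_{k+1})-\Phi(r_k,q_k)\ge d_k(q_{k+1}-q_k)-\tfrac12(q_{k+1}-q_k)^2\ge\tfrac12\lambda_kh(d_k^2-\theta^2).$$

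For $q\in[0,1]$ we have $0\le\Phi(r,q)\le r$ and $|\Phi(r,q)-\Phi(r',q)|\le|r-r'|$. Hence the left-hand sides sum over $W$ to at most $V$. By (3.9),

$$\sum_{k\in W}\lambda_kd_k^2\le|W|\theta^2+2V/h\le32K\Lambda+2.\tag{3.14}$$

Summation by parts and $q_{n_j}=0$ also give

$$\sum_{k\in W}(\theta/2-r_k)_+(q_k-q_{k+1})\le V.$$

By (3.13), every term is nonnegative. If $k\in E$ and $q_k\ge h\theta$, the term is at least $\lambda_*h\theta^2/8\ge2K\lambda_*h\alpha_k$. The sum of $\alpha_k$ over these indices is therefore at most $1/(2K\lambda_*j)$. For all other $k\in E$ we have $q_{k+1}\le q_k<h\theta$.

Put $\psi^k=(q_k/m_j)\mathbf e_j$, where $\mathbf e_j$ is the $j$th unit vector of $\ell^2$. For the latter indices and large $j$, we have $\|\psi^{k+1}\|\le1$. All inner products $\langle\Gamma(0),\Gamma(\psi)\rangle$ are positive, and $e^{-1/2}>1/2$. Hence

$$\liminf_{j\to\infty}\sum_{k\in W}\alpha_k\langle\Gamma(0),\Gamma(\psi^{k+1})\rangle\ge\delta/2.\tag{3.15}$$

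*Step 5: lifting the trajectory.* Let $\hat\psi^k=\psi^k+d_km$. Then $\langle m,\hat\psi^k\rangle=q_k+d_k\le1$, with equality if $d_k<r_k$. So $-(d_k/r_k)m\in\partial f(\hat\psi^k)$, and

$$T_{r_k}\big(\Gamma(\hat\psi^k)-d_k\Gamma'(\hat\psi^k)m\big)=\Gamma(\hat\psi^k).$$

By (3.11) and nonexpansiveness,

$$\|TT_{r_k}\Gamma(\psi^k)-\Gamma(g(\hat\psi^k))\|\le d_k^2.$$

The coordinates $i<j$ of $g(\hat\psi^k)$ vanish, since $d_k\le V\le\theta_i$. Its coordinates $i>j$ lie in $[0,m_i]$. Its component $\chi^k$ along $\mathbf e_j$ satisfies

$$\psi^{k+1}=\gamma_k\psi^k+\lambda_k\chi^k,\qquad\|\chi^k-\psi^k\|^2\le d_k^2+\theta^2.$$

From (3.12) we obtain

$$e_k:=\|Q_k\Gamma(\psi^k)-\Gamma(\psi^{k+1})\|\le2\lambda_kd_k^2+\theta^2+\sum_{i>j}m_i.$$

By (3.9) and (3.14), $\sum_{k\in W}e_k\le B$.

*Step 6: conclusion.* Suppose that $x_n\to0$, and put $x_k'=x_{k+1}-\alpha_kR\,\Gamma(0)$. Since $0\in\Omega$, both $\|Ty_k\|$ and $\|x_k-u_k\|$ are at most $\|x_k\|$. Hence $\|x_k'-Q_kx_k\|\le\epsilon_k\|x_k\|$, and for $k\in W$

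$$\|x_k'-\Gamma(\psi^{k+1})\|\le\|x_k-\Gamma(\psi^k)\|+e_k+\epsilon_k\|x_k\|.$$

For large $j$, both distances here are at most $2$. The inequality $\|a+v\|^2\le\|a\|^2+2\langle v,a+v\rangle$ now gives

$$\begin{aligned}\|x_{k+1}-\Gamma(\psi^{k+1})\|^2\le{}&\|x_k-\Gamma(\psi^k)\|^2+4e_k+4\epsilon_k\|x_k\|\\&+2R\alpha_k\langle\Gamma(0),x_{k+1}-\Gamma(\psi^{k+1})\rangle.\end{aligned}$$

Sum over $W$ and let $j\to\infty$. Both boundary terms tend to $1$, so (3.15) yields $0\le4B-R\delta$. This contradicts the choice of $R$. □

**Theorem 3.3** *Assume (a)–(f). The following statements are equivalent.*

(i) *The sequence $\{x_n\}$ converges strongly for all consistent data.*

(ii) *The sequence $\{x_n\}$ converges weakly for all consistent data.*

(iii) *Either (R1) or (R2) holds.*

*The limit is $z_s$ under (R1) and $z_\infty$ under (R2). Moreover, $\{x_n\}$ converges to a point of $\Omega$ for all consistent data if and only if (R2) holds.*

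*Proof* Theorem 3.1 gives (iii)⇒(i) and identifies the limits. The implication (i)⇒(ii) is trivial.

Assume (ii). By Theorem 3.2, (R1) or (R3) holds. Suppose that (R3) holds, take any consistent data, and let $x_n\rightharpoonup w$. Since $\{\Delta_n^2\}$ is moderate and $\{r_n^2\}$ is not, $\|x_n-u_n\|/r_n\to0$ along a subsequence. Along it $u_n\rightharpoonup w$, so (2.1), (A4) and Lemma 2.1 give $w\in EP(F_1)$. As $\bar x_n\rightharpoonup w$ for every $t$, Lemma 3.3 shows that $x_n\to z_\infty$ strongly. The data were arbitrary, so (R2) holds by Proposition 3.1.

The last assertion follows from the example in Step 3 of the proof of Theorem 3.2. □

If consistency is not assumed, only one regime remains, and (f) is not needed.

**Corollary 3.1** *Assume (a)–(e). The sequence $\{x_n\}$ converges strongly for all data, consistent or not, if and only if (R1) holds.*

*Proof* Sufficiency is Theorem 3.1(iii). For necessity, take $C=H=\mathbb R$, $S=T=F=I$, $\mu=\rho=1$, $U=0$ and $F_1(x,y)=x-y$. Then $T_rx=x+r$ and

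$$x_{k+1}-x_k=-\alpha_kx_k+(1+o(1))\lambda_kr_k.$$

If $x_k\to s$, summation over $W_n(t)$ gives (R1). □

**Corollary 3.2** *Let $\{\alpha_n\}$ be nonincreasing and satisfy (b). Suppose that $\gamma_n\to\gamma<1$, that $\beta_n/\alpha_n$ has a finite limit, and that $r_n=\alpha_n^p$. For consistent data, the iterates behave as follows.*

| Exponent | Behavior of $\{x_n\}$ |
|---|---|
| $0\le p<\frac12$ | converges strongly to $z_\infty$ |
| $\frac12\le p<1$ | diverges for some data in $\mathbb R^2$ |
| $p=1$ | converges strongly to $z_{1-\gamma}$ |
| $p>1$ | converges strongly to $z_0$ |

*Proof* Conditions (a)–(e) hold. The first row satisfies (R2), the second satisfies neither (R1) nor (R3), and the last two satisfy (R1). Apply Theorems 3.1 and 3.2. □

## 4 Examples

In these examples $\alpha_n=1/(n+1)$ and $\beta_n=\gamma_n=0$, so (a)–(d) and (f) hold.

**Example 4.1** Let $r_n=1$ for even $n$ and $r_n=n^{-1/3}$ for odd $n$. Then $\liminf r_n=0$ and $\sum|r_{n+1}-r_n|=\infty$, so both conditions on $r_n$ in [6] fail. Since $r_n^2/\alpha_n\to\infty$, Theorem 3.1(i) gives strong convergence to $z_\infty$ for all consistent data.

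For the next two examples, let $B_j=\{n:j\le(\log n)^2<j+1\}$. Then $\sum_{n\in B_j}\alpha_n\sim1/(2\sqrt j)$. Hence the blocks with even $j$ carry asymptotically half of the weight of $W_n(t)$, for every $t$.

**Example 4.2** Let $r_n=n^{-1/4}$ on the even blocks and $r_n=1/n$ on the odd blocks. The jumps between blocks are $O(e^{-\sqrt j/4})$, so $\{r_n\}$ has bounded variation. The even blocks give (R3), while the odd blocks violate (R2). The method therefore converges to $z_\infty$ for every consistent finite-dimensional problem. By Theorem 3.3, it fails to converge even weakly for some consistent problem in Hilbert space.

**Example 4.3** Let $r_n=\alpha_n$ on the even blocks and $r_n=\alpha_n^2$ on the odd blocks. This sequence has bounded variation and density $1/2$. The ratio $r_n/\alpha_n$ has only the cluster values $0$ and $1$, yet for all data the iterates converge strongly to $z_{1/2}$.

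## 5 Conclusions

Under (a)–(d), both conditions on $r_n$ in [6, Theorem 3.1] can be replaced by the single condition (R2). Under (e) and (f), this condition is also necessary for convergence to a common solution on all consistent problems. The only other regime in which the method always converges is then (R1), where the limit solves (3.1). In finite dimensions, (R3) takes the place of (R2), and (f) is not needed.

Our necessity results all use the variation condition (e), and the necessity of (R2) also uses (f). We do not know the exact criteria without these assumptions.
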